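# On the Convergence and Non-Convergence of Block Coordinate Descent for the Group LASSO without Blockwise Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the block coordinate descent (BCD) method with exact block minimization, applied to a group LASSO or sparse group LASSO problem. Its iterates are known to converge linearly when the columns in each block are linearly independent. We study what happens without this assumption. If in each block at most one non-singleton group takes part in a linear dependence, then an explicit tie-breaking rule restores linear convergence. With two such groups the iterates can oscillate forever, even though the local error bound holds, the objective values converge linearly, and every subproblem along the run has a unique solution. For three or more blocks, this characterizes the partitions of the variables on which BCD can be made to converge for all data. We also construct a group LASSO problem with two blocks on which BCD fails to converge under every update order.

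## I. Introduction

Consider a regularized problem of the form

$$
\min_{x\in\mathbb R^n}F(x)=f_1(x)+f_2(x),\qquad f_1(x)=\sum_{J\in\mathcal J}w_J\|x_J\|+\lambda\|x\|_1,\qquad f_2(x)=h(Ax), \tag{1}
$$

where $\mathcal J$ is a partition of $\{1,\dots,n\}$ into *groups*, $w_J>0$, $\lambda\ge0$, and $A\in\mathbb R^{m\times n}$ is arbitrary. We assume that $h$ is bounded below, has a Lipschitz gradient, and is strongly convex on each bounded convex set. Then $F$ is coercive. We write $X^*$ for its set of minimizers and $F^*$ for its minimum.

### A. Motivating Applications

*Group LASSO and Its Variants:* The choice $h(u)=\frac12\|u-b\|^2$ gives the group LASSO [2] when $\lambda=0$ and the sparse group LASSO [3] when $\lambda>0$. Singleton groups give the LASSO. The logistic loss [4] also satisfies our assumptions.

*Wide Blocks:* In a large problem it is natural to collect several groups into one block, for example all the features stored on one machine. A block with more columns than there are observations cannot have full column rank.

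*Overlapping Groups:* In the latent group LASSO [5], a covariate that belongs to several groups is copied once for each of them. The result is a problem of the form (1) with repeated columns. Any block containing two overlapping groups is then rank deficient.

### B. Block Coordinate Descent for Problem (1)

Split $x=(x_1,\dots,x_K)$ into *blocks*, each a union of groups. Accordingly, write $A=[A_1,\dots,A_K]$ and $f_1(x)=\sum_kd_k(x_k)$. One cycle of BCD computes

$$
x_k^{r+1}\in\arg\min_{x_k}F(x_1^{r+1},\dots,x_{k-1}^{r+1},x_k,x_{k+1}^r,\dots,x_K^r),\qquad k=1,\dots,K. \tag{2}
$$

Every cluster point of this sequence is optimal [6]. Extending the analysis of Luo and Tseng [7], Kadkhodaie, Sanjabi and Luo [1] showed that BCD is an approximate proximal splitting (APS) method. They also showed that an APS method converges R-linearly under a local error bound, provided that it has the *sufficient decrease* property

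$$
F(x^r)-F(x^{r+1})\ge c_1\|x^{r+1}-x^r\|^2,\qquad c_1>0. \tag{3}
$$

To obtain (3) for BCD, they assume that $f_2$ is strongly convex in each block. For least squares, this means that every $A_k$ has full column rank. The assumption is not needed for the error bound, nor for membership in the APS class.

Other convergence theorems for the iterates make a similar assumption or modify the update by a strongly convex quadratic term [8]–[11]. For exact minimization without blockwise strong convexity, the known rates concern objective values. They are sublinear in general [12], [13] and linear for two blocks under quadratic growth [14]. On the negative side, Powell [15] gave non-convex examples of cycling. Bolte and Pauwels [16] gave a smooth convex example by interpolating an infinite sequence of prescribed level sets. Neither construction addresses problem (1), which has an error bound and, for least squares, is semialgebraic.

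### C. Our Contribution

We ask whether the rank assumption of [1] is needed for the iterates to converge. Without it, (2) may have ties, and a deliberately bad choice can move back and forth inside $X^*$. The meaningful question is therefore whether *some* way of breaking ties gives convergence. The answer depends on how the groups are placed in the blocks.

1. Suppose that in each block at most one non-singleton group takes part in a linear dependence among the columns. Then an explicit tie-breaking rule gives (3) and R-linear convergence. Choosing the minimizer nearest to the current point also gives convergence (Theorem 4.3).
2. Suppose that $K\ge3$ and some block contains two non-singleton groups. Then there is a matrix $A$ for which BCD fails to converge on an open set of responses and starting points, without ever meeting a tie (Theorem 5.1). Together with the first result, this gives an exact characterization (Corollary 5.2).
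3. Non-convergence also occurs with two blocks, by a different mechanism. In that example it persists under every update order, including random and greedy ones (Theorem 5.3).

The smallest example is the group LASSO with unit weights and

$$
A=\left[\begin{array}{cccc|c|c}1&0&0&0&2&1\\0&0&1&0&0&2\\0&1&0&1&1&1\end{array}\right],\qquad \mathcal J=\{\{1,2\},\{3,4\},\{5\},\{6\}\}, \tag{4}
$$

where the bars separate the blocks. For an open set of responses $b$, BCD started at zero switches between the first two groups forever. We know of no earlier convex semialgebraic problem, or convex problem with an error bound, on which exact BCD fails to converge without meeting a tie.

## II. Preliminaries

### A. Block Fits

We call $u_k=A_kx_k$ the *fit* of block $k$. For $u\in\operatorname{ran}A_k$, define

$$
S_k(u)=\arg\min\{d_k(x_k): A_kx_k=u\}.
$$

This set is nonempty, compact and convex, because $d_k$ is a norm. Since $h$ is strictly convex, all minimizers in (2) have the same fit $u_k^{r+1}$, and they form exactly the set $S_k(u_k^{r+1})$. The fits are therefore independent of how ties are broken. For least squares, they are the correction terms in Dykstra's algorithm [17].

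Our question thus concerns selections from $S_k$. It is classical in approximation theory that minimum-norm maps of this kind may have no continuous selection [18].

### B. Error Bounds

Let $\psi(x)=\|x-\operatorname{prox}_{f_1}(x-\nabla f_2(x))\|$. If $\eta\in\partial F(x)$, then $x=\operatorname{prox}_{f_1}(x-\nabla f_2(x)+\eta)$. Non-expansiveness of the proximity operator gives

$$
\psi(x)\le\operatorname{dist}(0,\partial F(x)). \tag{5}
$$

**Theorem 2.1** ([19], [20]). *For problem (1) and every $\nu\ge F^*$, there are $\tau,\delta>0$ such that $\operatorname{dist}(x,X^*)\le\tau\psi(x)$ whenever $F(x)\le\nu$ and $\psi(x)\le\delta$.*

We also use two facts about polyhedra.

- **Hoffman's bound** [21]. For each matrix $M$ there is a constant $C$ such that $\operatorname{dist}(x,\{y:My\le c\})\le C\|(Mx-c)_+\|$ for all $x$ and all $c$ for which the set is nonempty.
- **Robinson's theorem** [22]. A set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz at every point, with a common constant. In particular, it is Lipschitz on any convex set on which it is single-valued.

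## III. Tie-Breaking Rules

**Definition 3.1.** A group $J$ in block $k$ is *collinear* if $|J|\ge2$ and some vector in $\ker A_k$ has a nonzero $J$-part.

A block of full column rank has no collinear group. Neither does a block made of singletons, whatever its rank.

Suppose that block $k$ has at most one collinear group $J$, of weight $w$. If there is none, take $J=\emptyset$ and $w=1$. Writing $x$ for the variable of this block, we can decompose

$$
d_k(x)=w\|x_J\|+\pi(x)+d^0(x),\qquad \pi(x)=\sum_i\lambda_i|x_i|. \tag{6}
$$

Here $\pi$ collects the $\ell_1$ term and the singleton groups, and $d^0$ collects the remaining group norms. By Definition 3.1, $d^0$ is constant on each set $\{x:A_kx=u\}$. Hence maximizing $\|x_J\|$ over $S_k(u)$ is the same as minimizing the convex function $\pi$ over $S_k(u)$.

**Definition 3.2.** The *maximal group rule* keeps the elements of $S_k(u)$ that maximize $\|x_J\|$ and selects among them the one of least Euclidean norm. We denote this point by $s_k(u)$. The *nearest point rule* selects the element of $S_k(u_k^{r+1})$ closest to $x_k^r$.

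The first stage of the maximal group rule is needed for continuity. Take $d_k(x)=\sqrt{x_1^2+x_2^2}+|x_3|$ and $A_kx=(x_1,x_2+x_3)$. Then $S_k(\epsilon,1)=\{(\epsilon,1,0)\}$ for $\epsilon\ne0$, whereas the least-norm element of $S_k(0,1)$ is $(0,\frac12,\frac12)$.

## IV. Linear Convergence of BCD

We first show that the fits always converge linearly, and then pass from the fits to the iterates. The first step follows the scheme of [1], [7], with progress measured through the fits as in [12], [13]. Put

$$
\Delta_r=\Big(\sum_k\|u_k^{r+1}-u_k^r\|^2\Big)^{1/2}.
$$

**Lemma 4.1.** *For arbitrary blocks and arbitrary tie-breaking, there is $\sigma>0$ such that*

$$
F(x^r)-F(x^{r+1})\ge\tfrac\sigma2\Delta_r^2. \tag{7}
$$

*Moreover, $F(x^r)\to F^*$ Q-linearly, and both $\Delta_r$ and $\operatorname{dist}(x^r,X^*)$ tend to zero R-linearly.*

**Proof.** Let $x^{r,k}$ be the point obtained after block $k$ is updated in (2). All these points lie in the compact convex set $\{F\le F(x^0)\}$. Let $\sigma$ be a modulus of strong convexity of $h$ on the image of this set under $A$. The optimality condition

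$$
-A_k^T\nabla h(Ax^{r,k})\in\partial d_k(x_k^{r+1})
$$

shows that the update lowers $F$ by at least $\frac\sigma2\|u_k^{r+1}-u_k^r\|^2$. Summing over $k$ gives (7), and so $\Delta_r\to0$.

By the same condition, the vector with blocks $A_k^T[\nabla h(Ax^{r+1})-\nabla h(Ax^{r,k})]$ belongs to $\partial F(x^{r+1})$. Its norm is at most $C\Delta_r$ for some constant $C$. For large $r$, Theorem 2.1 and (5) give $\operatorname{dist}(x^{r+1},X^*)\le\tau C\Delta_r$. Convexity then yields

$$
F(x^{r+1})-F^*\le\tau C^2\Delta_r^2\le\frac{2\tau C^2}{\sigma}\big(F(x^r)-F(x^{r+1})\big).
$$

This proves Q-linear convergence of the values. The other claims follow from (7) and the distance estimate. ∎

The next lemma replaces the rank assumption. Its proof is given in the Appendix.

**Lemma 4.2.** *Suppose that block $k$ has at most one collinear group $J$. There is a constant $C$, depending only on $A_k$ and $d_k$, such that the following hold for all $u,u'\in\operatorname{ran}A_k$.*

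1. $\|s_k(u)-s_k(u')\|\le C\|u-u'\|$.
2. *If $x\in S_k(u)$ and $x'\in S_k(u')$, then*
$$
\operatorname{dist}(x,S_k(u'))\le C\big(\|u-u'\|+\big|\|x_J\|-\|x'_J\|\big|\big).
$$

**Theorem 4.3.** *Suppose that each block has at most one collinear group, and let $x^0$ be arbitrary.*

1. *Under the maximal group rule, (3) holds for all $r\ge1$, and $x^r$ converges R-linearly to a point of $X^*$.*
2. *Under the nearest point rule, $\sum_r\|x^{r+1}-x^r\|<\infty$, and $x^r$ converges to a point of $X^*$.*

**Proof.** Under the first rule, $x_k^r=s_k(u_k^r)$ for $r\ge1$. Lemma 4.2 gives $\|x^{r+1}-x^r\|\le C\Delta_r$, and part 1 follows from Lemma 4.1.

For part 2, fix a block $k$ with its group $J$ as in (6), and put $\mu_r=\|x_J^r\|$ for $r\ge1$. The values of $\|x_J\|$ on $S_k(u_k^{r+1})$ fill an interval $[\mu^-,\mu^+]$. Lemma 4.2 gives

$$
\|x_k^{r+1}-x_k^r\|\le C\big(\Delta_r+\operatorname{dist}(\mu_r,[\mu^-,\mu^+])\big),\qquad \mu_r\le\|s_k(u_k^r)_J\|\le\mu^++C\Delta_r.
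$$

If $\mu_r\ge\mu^-$, the step is therefore at most $C(1+C)\Delta_r$. If $\mu_r<\mu^-$, then $\mu_{r+1}>\mu_r$ and the step is at most $C(\Delta_r+\mu_{r+1}-\mu_r)$.

The sequence $\mu_r$ can decrease only in the first case, so its decreases are summable. Since it is bounded, its increases are summable too. Hence the steps are summable, and the limit is optimal by Lemma 4.1. ∎

In particular, no rank condition is needed for the LASSO with arbitrary blocks, or for the sparse group LASSO with one group per block.

## V. Non-Convergence of BCD

In this section $h(u)=\frac12\|u-b\|^2$. Both constructions use two groups that share one column, a configuration whose norm is computed in [5]. Near the shared axis, the division of the shared coefficient between the groups depends on the *direction* of the remaining part of the fit, however small that part is. We arrange for this direction never to settle.

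### A. Three or More Blocks

**Theorem 5.1.** *Fix the groups, the weights, $\lambda$, and a partition into $K\ge3$ blocks. Suppose that some block contains two non-singleton groups $J_1,J_2$. Then there are a matrix $A\in\mathbb R^{3\times n}$ and a nonempty open set of pairs $(b,x^0)$ for which:*

1. *every subproblem (2) along the run has a unique solution;*
2. *the iterates have a cluster point with $x_{J_1}\ne0$, $x_{J_2}=0$, and another with $x_{J_1}=0$, $x_{J_2}\ne0$.*

*If that block comes first, the set contains pairs with $x^0=0$. For the same vectors $b$, a run from any other starting point either reaches $X^*$ in finitely many steps or fails to converge.*

**Proof.** Assume for now that $J_1,J_2$ lie in block 1.

*Step 1: The data.* Keep two coordinates in each of $J_1,J_2$ and one coordinate in each of blocks 2 and 3. Give every other coordinate a zero column, so that it vanishes in every block minimizer. After rescaling, the two single coordinates $z_1,z_2$ have penalties $|z_1|,|z_2|$. Give them the columns

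$$
a_1=(2,0,1)^T,\qquad a_2=(1,2,1)^T.
$$

For the group $J_j$, put $w=w_{J_j}$, $W=w+\sqrt2\lambda$ and $\kappa_j=W/w$. After a rotation of its two coordinates by $45^\circ$, its penalty is

$$
w\sqrt{s^2+t^2}+\sqrt2\lambda\max(|s|,|t|).
$$

Choose its columns so that its fit is $\sqrt{wW}\,s\,e_j+Wt\,e_3$, where $e_1,e_2,e_3$ is the standard basis. For $\lambda=0$ and unit weights, this is the matrix (4).

The dual ball $B_j$ of this penalty is the sum of a disc of radius $w$ and an $\ell_1$ ball of radius $\sqrt2\lambda$. Near its top point $(0,W)$, it coincides with the disc of radius $w$ centered at $(0,W-w)$.

Let $g=b-Ax$ and $\delta=1-g_3$. Optimality in $x_{J_j}$ means that $A_{J_j}^Tg\in B_j$ and that $x_{J_j}$ is normal to $B_j$ at this point. For $g$ near $e_3$, this reads

$$
g_j^2\le2\delta-\kappa_j\delta^2,\qquad A_{J_j}x_{J_j}=\mu_j\big(g_je_j+(1-\kappa_j\delta)e_3\big),\qquad\mu_j\ge0, \tag{8}
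$$

with equality in the first relation if $\mu_j>0$.

Take

$$
b=(1+\beta)e_3+z_1^*a_1+z_2^*a_2,\qquad 0<\beta<\beta_0,\quad z_1^*,z_2^*>0,
$$

where $\beta_0$ will be chosen small. These vectors form an open set. A point with $z=z^*$ and $A_{J_j}x_{J_j}=\mu_je_3$, where $\mu_j\ge0$ and $\mu_1+\mu_2=\beta$, has residual $e_3$ and is optimal. All solutions share this residual. By (8) and the independence of $e_3,a_1,a_2$, they all have $z=z^*$.

Let $\xi=z-z^*$ at the start of a cycle, and suppose that

$$
0<\|\xi\|_\infty<\min\{\beta/3,\ 3z_1^*/2,\ 3z_2^*/2\}. \tag{9}
$$

The constants in $O(\cdot)$ below depend only on $\kappa_1,\kappa_2$.

*Step 2: The update of block 1.* Put

$$
y=b-z_1a_1-z_2a_2=(-2\xi_1-\xi_2,\ -2\xi_2,\ 1+\beta-\xi_1-\xi_2)^T.
$$

By the optimality conditions, the new residual $g$ is the projection of $y$ onto $E=\{g:A_{J_j}^Tg\in B_j,\ j=1,2\}$. The new fit is $u=y-g$.

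Since $e_3\in E\subset\{g_3\le1\}$, the point $(1+\beta)e_3$ projects to $e_3$. Hence $\|g-e_3\|=O(\|\xi\|)$, and (8) applies. We have $\beta/3\le u_3=O(\beta)$, so $0<\mu_1+\mu_2=O(\beta)$. One of the two constraints is therefore active, which gives $\delta=O(\|\xi\|^2)$. Consequently,

$$
y_j=(1+\mu_j)g_j\quad(j=1,2),\qquad u-\beta e_3=-(\xi_1+\xi_2)e_3+O(\beta\|\xi\|). \tag{10}
$$

Since $\xi\ne0$, we have $(g_1,g_2)\ne0$. The two vectors multiplying $\mu_1,\mu_2$ in (8) are then linearly independent. Thus $u$ determines $\mu_1,\mu_2$, and the block minimizer is unique.

If $\mu_2>0$, then $g_1^2\le2\delta$ and $g_2^2=2\delta-\kappa_2\delta^2$. By (10), this implies $|y_1|\le(1+O(\beta))|y_2|$. The same holds with the indices exchanged. For small $\beta_0$ we obtain

$$
|y_1|>2|y_2|\ \Rightarrow\ x_{J_2}=0,\qquad |y_2|>2|y_1|\ \Rightarrow\ x_{J_1}=0. \tag{11}
$$

The two hypotheses in (11) define nonempty open cones $\mathcal C_1,\mathcal C_2$ in the $\xi$-plane.

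*Step 3: The updates of blocks 2 and 3.* These subproblems are strongly convex in $z_1$ and $z_2$. For positive $z_j$, stationarity means $\langle a_j,g\rangle=1$. Since $\langle a_j,e_3\rangle=1$, the two equations are

$$
\langle a_1,u-\beta e_3\rangle+5\xi_1^++3\xi_2=0,\qquad \langle a_2,u-\beta e_3\rangle+3\xi_1^++6\xi_2^+=0.
$$

By (10), their solution satisfies

$$
\xi^+=T\xi+O(\beta\|\xi\|),\qquad T=\frac1{30}\begin{pmatrix}6&-12\\2&11\end{pmatrix}. \tag{12}
$$

The matrix $T$ is invertible and $\|T\|_\infty=3/5$. For small $\beta_0$, it follows that $0<\|\xi^+\|_\infty\le\frac23\|\xi\|_\infty$. By (9), $z^*+\xi^+$ is positive, so these are indeed the BCD updates. Moreover, (9) holds again at the next cycle.

*Step 4: Rotation.* We have $\operatorname{tr}T=17/30$ and $\det T=1/10$. The eigenvalues of $T$ are $10^{-1/2}e^{\pm i\alpha}$, where $4\cos^2\alpha=289/90$. This number is not an algebraic integer, so $\alpha/\pi$ is irrational. Thus, for every $\xi\ne0$, the directions of the vectors $T^\ell\xi$ are dense in the circle.

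By compactness of the circle, there are $N$ and $\eta>0$ with the following property. For every $\xi\ne0$ and $j\in\{1,2\}$, there is $\ell\le N$ such that the ball of radius $\eta\|\xi\|$ about $T^\ell\xi$ lies in $\mathcal C_j$. On the other hand, (12) gives

$$
\xi^{r+\ell}=T^\ell\xi^r+O(N\beta\|\xi^r\|),\qquad \ell\le N.
$$

For small $\beta_0$, the sequence $\xi^r$ therefore enters both cones in any $N+1$ consecutive cycles. The fit of block 1 tends to $\beta e_3\ne0$, so (11) gives the two cluster points.

Condition (9) is open in $(b,x^0)$. It holds for $x^0=0$ when $z^*=(\beta/4,\beta/4)$. From an arbitrary start, Lemma 4.1 gives $\xi^r\to0$. Either $\xi^r=0$ for some $r$, and the next update reaches $X^*$, or (9) eventually holds.

Finally, if $J_1,J_2$ lie in another block, place $z_1,z_2$ in the two blocks that follow it cyclically. For $x^0$ near a solution, the value of $\xi$ at the first visit to that block is an affine function of $(b,x^0)$. This function is nonconstant in $x^0$ and vanishes at solutions. So (9) again holds on a nonempty open set. ∎

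Combining Theorems 4.3 and 5.1 gives the characterization.

**Corollary 5.2.** *Fix the groups, the weights, $\lambda$, and a partition into $K\ge3$ blocks. The following are equivalent.*

1. *Each block contains at most one non-singleton group.*
2. *For all $h$ and $A$, some tie-breaking rule makes BCD converge R-linearly from every starting point.*
3. *For all least squares data $(A,b)$ and every $x^0$, at least one sequence satisfying (2) converges.*

### B. Two Blocks

The rotation above requires three blocks. With two blocks, each fit is a proximity operator applied to $b$ minus the other fit. Where these operators are differentiable, the Jacobian of a cycle is a product of two positive semidefinite matrices, so its eigenvalues are real and nonnegative.

We use a different effect. In each block, one large group turns toward its limiting direction. It forces two vanishing groups to point in almost the same direction as itself. We couple the vanishing groups of the two blocks through the sine of the angle between them. The block updated last has turned further, so this sine changes sign at every update.

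**Theorem 5.3.** *There is a group LASSO problem with unit weights, eight groups of size two, and two blocks, with the following property. For a nonempty open set of starting points, and for every order that updates both blocks infinitely often, all subproblems along the run have unique solutions and the iterates do not converge.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. Block 1 consists of the groups $p_0,p_+,p_-$. Block 2 consists of $q_0,q_+,q_-$ and $v_\pm=(s_\pm,t_\pm)$. Put $P=p_0+p_++p_-$ and $Q=q_0+q_++q_-$, and let

$$
\begin{aligned}
f_2={}&\tfrac12(|P|^2+|Q|^2)-\tfrac14\langle P,Q\rangle-\tfrac74\operatorname{Re}(P+Q)+\tfrac12(t_++t_--2)^2\\
&+\tfrac12\sum_\pm\big(|p_\pm|^2+|q_\pm|^2+s_\pm^2\big)-\tfrac14\langle i(p_+-p_-),q_+-q_-\rangle-\tfrac14\sum_\pm s_\pm\operatorname{Im}p_\pm .
\end{aligned}
$$

This is a quadratic in the 15 real linear forms given by $P,Q,p_\pm,q_\pm,s_\pm$ and $t_++t_-$. In these forms its Hessian has unit diagonal, and each row has at most three other nonzero entries, all equal to $\pm\frac14$. The Hessian is thus positive definite. Up to a constant, $f_2=\frac12\|Ax-b\|^2$ with $A\in\mathbb R^{15\times16}$.

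*Step 1: The block updates.* Let $\operatorname{sh}(y)=(1-1/|y|)_+\,y$ be the shrinkage operator, with $\operatorname{sh}(0)=0$. The subproblem of block 1 is strongly convex. With $Y=\frac74+\frac14Q$ and $\nu=Y-P$, its optimality conditions give

$$
p_0=\operatorname{sh}(Y-p_+-p_-),\quad \nu\in\partial|p_0|,\quad p_\pm=\operatorname{sh}(\nu+\eta_\pm),\quad \eta_\pm=\mp\tfrac i4(q_+-q_-)+\tfrac i4s_\pm. \tag{13}
$$

The subproblem of block 2 splits into a $q$-part and a $v$-part. The $q$-part is strongly convex. With $Y'=\frac74+\frac14P$ and $\nu'=Y'-Q$, it gives

$$
q_0=\operatorname{sh}(Y'-q_+-q_-),\quad \nu'\in\partial|q_0|,\quad q_\pm=\operatorname{sh}(\nu'+\eta'_\pm),\quad \eta'_\pm=\pm\tfrac i4(p_+-p_-). \tag{14}
$$

Since $|\nu|,|\nu'|\le1$, we have $|p_\pm|\le|\eta_\pm|$ in (13) and $|q_\pm|\le|\eta'_\pm|$ in (14).

For the $v$-part, suppose that $p_-=0$ and $\chi=\frac14\operatorname{Im}p_+\ne0$. Then its unique solution is

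$$
v_+=\operatorname{sh}((\chi,2)),\qquad v_-=0. \tag{15}
$$

Indeed, at this point $v_+$ satisfies its optimality condition, and the gradient of $f_2$ in $v_-$ has norm $2/\sqrt{\chi^2+4}<1$. The gradient is the same at all minimizers. Hence they all have $v_-=0$, which determines $v_+$.

We will also use the following expansions, valid for $|\nu|=1$ and small $\eta$:

$$
|\nu+\eta|=1+\langle\nu,\eta\rangle+O(|\eta|^2),\qquad \arg(\nu+\eta)=\arg\nu+O(|\eta|). \tag{16}
$$

*Step 2: An alternating pair of sets.* For small $\epsilon>0$, let $\mathcal U_+$ be the set of values of block 1 of the form

$$
p_0=\rho e^{i\theta},\qquad p_+=ae^{i\phi},\qquad p_-=0,
$$

where

$$
|\rho-1|<\epsilon,\qquad0<\theta<\epsilon,\qquad0<a<\theta^2,\qquad|\phi-\theta|<\theta^2.
$$

Define $\mathcal U_-$ by exchanging $p_+$ and $p_-$. We claim that updating block 2 and then block 1 maps $\mathcal U_+$ into $\mathcal U_-$. All constants in $O(\cdot)$ below are absolute.

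Start in $\mathcal U_+$ and update block 2. We have $Y'-q_+-q_-=\frac74+\frac14\rho e^{i\theta}+O(\theta^2)$. By (14), $q_0=\rho'e^{i\theta'}$ and $\nu'=e^{i\theta'}$, where

$$
\rho'=1+\tfrac14(\rho-1)+O(\theta^2),\qquad\theta'=\big(\tfrac18+O(\epsilon)\big)\theta.
$$

It follows that

$$
\langle\nu',\eta'_\pm\rangle=\mp\tfrac a4\sin(\phi-\theta')=\mp\big(\tfrac7{32}+O(\epsilon)\big)a\theta,\qquad|\eta'_\pm|^2=O(a\theta^2).
$$

By (16), $q_+=0$ and $q_-=a'e^{i\phi'}$, where

$$
a'=\big(\tfrac7{32}+O(\epsilon)\big)a\theta,\qquad\phi'=\big(\tfrac18+O(\epsilon)\big)\theta.
$$

By (15), we also have

$$
s_+=\big(\tfrac18+O(\epsilon)\big)a\theta,\qquad t_+=1+O(\theta),\qquad v_-=0. \tag{17}
$$

Now update block 1. In the same way, (13) gives $p_0=\rho''e^{i\theta''}$ and $\nu=e^{i\theta''}$, where

$$
\rho''=1+\tfrac1{16}(\rho-1)+O(\theta^2),\qquad\theta''=\big(\tfrac1{64}+O(\epsilon)\big)\theta.
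$$

Here $\eta_+=\frac i4(q_-+s_+)$ and $\eta_-=-\frac i4q_-$. Therefore

$$
\begin{aligned}
\langle\nu,\eta_+\rangle&=-\tfrac{a'}4\sin(\phi'-\theta'')+\tfrac{s_+}4\sin\theta''=\big(-\tfrac{45}{8192}+O(\epsilon)\big)a\theta^2,\\
\langle\nu,\eta_-\rangle&=\tfrac{a'}4\sin(\phi'-\theta'')=\big(\tfrac{49}{8192}+O(\epsilon)\big)a\theta^2,
\end{aligned}
$$

while $|\eta_\pm|^2=O(a^2\theta^2)$. By (16), $|\nu+\eta_+|<1<|\nu+\eta_-|$. Thus $p_+=0$ and $p_-=a''e^{i\phi''}$, where

$$
0<a''=O(\theta^4),\qquad|\phi''-\theta''|=O(\theta^3).
$$

For small $\epsilon$, both quantities are less than $(\theta'')^2$. Also $|\rho''-1|<\epsilon$ and $0<\theta''<\epsilon$. This proves the claim.

The objective is unchanged when all subscripts $+$ and $-$ are exchanged, so $\mathcal U_-$ is likewise mapped into $\mathcal U_+$. Along the run $\theta\to0$. By (17), the pair $(t_+,t_-)$ approaches $(1,0)$ and $(0,1)$ on alternate cycles.

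*Step 3: Starting points and orders.* Take a point of $\mathcal U_+$ together with the value of block 2 that it produces, and consider starting points near this pair.

If block 1 is updated first, its new value depends continuously on the start. The strict inequality $|\nu+\eta_+|<1$ persists, so the new value lies in $\mathcal U_-$.

If block 2 is updated first, the strict inequality that gave $v_-=0$ in (15) persists. Its new value is therefore unique and close to the chosen one, and the previous case applies.

Finally, updating a block twice in a row changes nothing, since its minimizer is unique. Every admissible order thus reduces to alternation. ∎

In both constructions, the only linear dependence within a block, apart from unused zero columns, comes from one shared direction. The error bound holds and the values converge linearly. The proof in [1, Section V] that BCD is an APS method also still applies. The sufficient decrease hypothesis of the APS convergence theorem therefore cannot be dropped, even for the group LASSO.

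**Remark 5.4** (Nuclear norm). In (4), regard $x_{J_1},x_{J_2}$ as the diagonal blocks of a matrix $X\in\mathbb R^{4\times2}$, and replace their penalties by $\|X\|_*$. We have $\|X\|_*\ge\|x_{J_1}\|+\|x_{J_2}\|$, with equality when the other entries vanish. The diagonal blocks of any block minimizer therefore solve the original subproblem. So BCD with a nuclear norm block can fail to converge under every tie-breaking rule.

**Remark 5.5** (Scalar blocks). The form $h(Ax)$ matters in Theorem 4.3. On $[-2,2]^2$, consider

$$
f(x,y)=\frac{(y-1)_+^2}{3+x}+\frac{(x-1)_+^2}{3-y}+\frac{(-y-1)_+^2}{3-x}+\frac{(-x-1)_+^2}{3+y}.
$$

This function is convex and has a Lipschitz gradient. It is comparable to the squared distance to $[-1,1]^2$, so it satisfies the local error bound [23]. If $y=1+t$ with $0<t\le1$, the unique minimizer in $x$ is $1+t'$, where $2t'(4+t')^2=(2-t)t^2$. Hence $0<t'\le t^2/16$. By rotational symmetry, coordinate descent approaches the four corners of the square in turn. This is a semialgebraic counterpart of the cycling example in [16].

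## VI. Concluding Remarks

For problem (1), blockwise strong convexity can be weakened to allow one collinear group in each block, and it cannot be weakened to allow two. By Lemma 4.1, failure is possible only when the solution is not unique. It affects the coefficients and the selected groups, while the fitted values always converge.

Two questions remain open. Our characterization requires $K\ge3$, and for $K=2$ we do not know exactly which partitions are safe. For the nearest point rule, we have proved finite length but no rate.

## Appendix

**Proof of Lemma 4.2.** We drop the block index. In the notation of (6), put

$$
\tilde d(x)=w\|x_J\|+\pi(x),\qquad\omega(u)=\min\{\tilde d(x):Ax=u\}.
$$

The minimizers form the set $S(u)$. The function $\omega$ is a seminorm on $\operatorname{ran}A$, so it is Lipschitz. For any $z$,

$$
\{x\in S(u):x_J=z\}=\{x:Ax=u,\ x_J=z,\ \pi(x)\le\omega(u)-w\|z\|\}. \tag{18}
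$$

The right side is a polyhedron whose constraint matrix does not depend on $(u,z)$.

Both convex terms of $\tilde d$ are affine along any segment in $S(u)$. Hence the $J$-parts of any two points of $S(u)$ lie on a common ray from the origin. Let $\zeta(u)=s(u)_J$ be the longest of these $J$-parts. We first show that $\zeta$ is Lipschitz. This is trivial if $J=\emptyset$.

*Step 1: $\zeta$ is continuous.* Let $u^\ell\to u$. The points $x^\ell=s(u^\ell)$ are bounded, because $d(x^\ell)\le d(A^\dagger u^\ell)$. Pass to any convergent subsequence, with limit $\bar x$. Continuity of $\omega$ gives $\bar x\in S(u)$.

Suppose that $\bar x_J\ne\zeta(u)$, and put $\delta=s(u)-\bar x\in\ker A$. By the common ray property, $\|\delta_J\|=\|\zeta(u)\|-\|\bar x_J\|>0$. The directional derivative of $\pi$ therefore satisfies

$$
\pi'(\bar x;\delta)\le\pi(s(u))-\pi(\bar x)=-w\|\delta_J\|.
$$

For a small fixed $t>0$ and all $x$ near $\bar x$, we have

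$$
\pi(x+t\delta)-\pi(x)\le t\pi'(\bar x;\delta)\le-tw\|\delta_J\|.
$$

The first inequality can be checked by coordinates. It is an equality where $\bar x_i\ne0$, and it is the triangle inequality where $\bar x_i=0$.

The term $w\|x_J\|$ increases by at most $tw\|\delta_J\|$ under the same move. For large $\ell$, the point $x^\ell+t\delta$ therefore belongs to $S(u^\ell)$ and has a smaller value of $\pi$ than $x^\ell$. This contradicts the definition of $s(u^\ell)$. Thus $\bar x_J=\zeta(u)$, and $\zeta$ is continuous.

*Step 2: $\zeta$ is given by finitely many Lipschitz formulas.* Let $x=s(u)$. Let $E$ be the subspace of vectors supported on the support of $x$, and put

$$
c_i=\lambda_i\operatorname{sign}x_i,\qquad N=E\cap\ker A,\qquad V=\{\delta_J:\delta\in N\}.
$$

Near $x$ in $E$, we have $\pi=\langle c,\cdot\rangle$. So $x$ is a local, and hence global, minimizer of the convex function $y\mapsto w\|y_J\|+\langle c,y\rangle$ on $x+N$.

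In particular, $\langle c,\delta\rangle=0$ whenever $\delta\in N$ and $\delta_J=0$. There is thus a unique $v\in V$ such that

$$
\langle c,\delta\rangle=-w\langle v,\delta_J\rangle\qquad\text{for all }\delta\in N.
$$

We claim that $\|v\|<1$. Otherwise, take $\delta\in N$ with $\delta_J=v$. A small step $t\delta$ lowers $\pi$ by $tw\|v\|^2$ and raises $w\|x_J\|$ by at most $tw\|v\|$. It stays in $S(u)$, which contradicts the definition of $s(u)$.

For $y\in E$, the component of $y_J$ orthogonal to $V$ depends linearly on $Ay$. Write it as $MAy$, and extend $M$ linearly to $\operatorname{ran}A$. Both $M$ and $v$ depend only on the sign pattern of $x$. We have $x_J=Mu+p$, where $p$ minimizes

$$
\sqrt{\|Mu\|^2+\|p\|^2}-\langle v,p\rangle
$$

over $V$. Since $\|v\|<1$, this minimizer is unique, and solving for it gives

$$
\zeta(u)=Mu+\frac{\|Mu\|}{\sqrt{1-\|v\|^2}}\,v. \tag{19}
$$

There are finitely many sign patterns. Hence $\zeta$ agrees at each point with one of finitely many maps of the form (19), and these maps have a common Lipschitz constant $L_0$.

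*Step 3: $\zeta$ is Lipschitz.* We use a patching argument, as in [24]. By Step 1, the set where $\zeta$ agrees with a given formula is closed. So if $u'$ is close enough to $u$, every formula valid at $u'$ is also valid at $u$. This gives $\|\zeta(u')-\zeta(u)\|\le L_0\|u'-u\|$. A bound of this kind at every point of a segment implies the same bound between its endpoints. Thus $\zeta$ is $L_0$-Lipschitz.

*Step 4: Proof of part 1.* The point $s(u)$ is the least-norm point of the polyhedron (18) with $z=\zeta(u)$. For a fixed constraint matrix, the optimality conditions show that the map from the right-hand side to the least-norm point has a graph that is a finite union of polyhedra. This map is single-valued on the convex set of feasible right-hand sides, so it is Lipschitz by Robinson's theorem. The right-hand side in (18) is Lipschitz in $u$ by Step 3. This proves part 1.

*Step 5: Proof of part 2.* Put $\mu=\|x_J\|$ and $\mu'=\|x'_J\|$. We show that

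$$
\|x_J-x'_J\|\le C\big(\|u-u'\|+|\mu-\mu'|\big). \tag{20}
$$

This is clear if $\mu$ or $\mu'$ is zero. If $\mu>0$, then $\|y_J\|\le\|y_J\|^2/(2\mu)+\mu/2$ for all $y$, with equality at $x$. Hence $x$ solves

$$
\min\big\{\tfrac w2\|y_J\|^2+\mu\pi(y):Ay=u\big\}. \tag{21}
$$

Likewise, $x'$ solves (21) with the parameters $(u',\mu')$.

For each $(u,\mu)\in\operatorname{ran}A\times(0,\infty)$, the objective in (21) is coercive on the feasible set. So the problem has a solution, and its $J$-part is unique by strict convexity. The optimality conditions consist of linear equations and the inclusions $\xi_i\in\mu\lambda_i\partial|y_i|$. For $\mu\ge0$, each inclusion describes a union of three polyhedra in $(y_i,\xi_i,\mu)$. By Robinson's theorem, the $J$-part of the solution is Lipschitz in $(u,\mu)$. This proves (20).

Finally, the polyhedron (18) with data $(u',x'_J)$ is a nonempty subset of $S(u')$. By (20) and the Lipschitz continuity of $\omega$, the point $x$ violates its constraints by at most a constant times $\|u-u'\|+|\mu-\mu'|$. Hoffman's bound gives part 2. ∎
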